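# A Stratonovich Bernstein–von Mises theorem for counting processes with Aalen multiplicative intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the total mass of an Aalen intensity, and of its other smooth linear functionals, when the exposure reacts to the observed events. Under conditions on the prior of the kind used for independent observations, this distribution is asymptotically Gaussian. Its centre is not the Nelson–Aalen estimator, which is an Itô integral, but the corresponding Stratonovich integral. We apply the theorem to log-spline and Gaussian log-linear priors and to nearly critical birth and death processes. There, credible intervals can have any limiting coverage below the nominal one, and the mass can be learnt almost as slowly as the whole intensity.

## 1 Introduction

Inferring a rate from counts and exposures is a basic task in survival analysis, demography and population biology. In the model of Aalen (1978), events occur at rate $\lambda(t)Y_t$, where $\lambda$ is unknown and the exposure $Y$ is observed. The model owes much of its success to the freedom left to $Y$, which may depend on the past in any way. As long as $Y$ stays positive, the error of the Nelson–Aalen estimator is a martingale whatever this dependence is; see Andersen et al. (1993).

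Bayesian inference for the model was developed by Lo and Weng (1989). Posterior contraction rates were obtained by Belitser et al. (2015) for Poisson processes and by Donnet, Rivoirard, Rousseau and Scricciolo (2017) for Aalen processes. More recent work on Poisson intensities includes Dolmeta and Giordano (2025) and Dolera et al. (2026). For right-censored data, Bernstein–von Mises theorems with the usual efficient centring are due to Kim and Lee (2004) and Castillo and van der Pas (2021). General conditions for functionals are given by Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015), who also exhibit biases caused by the choice of prior.

Donnet et al. (2017) split $\lambda$ into its mass $M_\lambda$ and a probability density, and put independent priors on the two. With constant exposure, inference on the mass is then a one-dimensional problem. They count birth and death processes among Aalen models, but their moment condition keeps $Y$ so close to its mean that the reaction of $Y$ to the events plays no role. We ask what happens to the mass when this reaction matters. The likelihood is unchanged if $Y$ is replaced by its right-continuous version, whereas the Nelson–Aalen estimator $\sum_i1/Y_{T_i}$ becomes $\sum_i1/Y_{T_i+}$. Which of the two does the posterior follow?

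We show that it follows their average, for every prior satisfying a contraction condition and a shift condition in smooth directions. To our knowledge, this centring has not appeared in a Bernstein–von Mises theorem.

The effect has several relatives. For histogram estimators it is an analogue of the dynamic panel bias of Nickell (1981). Ritov et al. (2014, Section 6) construct, for a given prior on many normal means, stopping times that bias the Bayes estimator. Wong and Zakai (1965) showed that certain smoothings of a Brownian path lead to Stratonovich integrals, and McShane (1972) that other approximations can lead to other limits. A posterior draw is a nonlinear and anticipating smoothing of the data, so the main task is to exclude these other limits. We do so by adapting comparison arguments for free energies (Chatterjee, 2005, 2006; Carmona and Hu, 2006).

Section 2 states the general theorem and Section 3 gives applications. The main proofs are in Section 4, and the intermediate results are proved in Sections 5 and 6.

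### 1.1 Notation and set-up

For each $n$ we observe on $[0,1]$ a counting process $N$, with event times $T_i$, and a non-negative adapted process $Y$ that is left-continuous with right limits. The filtration satisfies the usual conditions. The intensity of $N$ is $\lambda_0Y$, where $\lambda_0$ is fixed, positive and Hölder continuous of some order. Put
$$y_t=\frac{Y_t}n,\qquad X_t=\frac n{Y_t},\qquad W_t=\frac1{\sqrt n}\Big(N_t-\int_0^t\lambda_0(s)Y_s\,ds\Big).$$
Integrals without a differential are Lebesgue integrals over $[0,1]$.

The log-likelihood is $\ell_n(\lambda)=\int\log\lambda\,dN-\int\lambda Y$. Throughout, $g=\log(\lambda/\lambda_0)$, so that
$$\ell_n(\lambda)-\ell_n(\lambda_0)=\sqrt n\int g\,dW-n\int(e^g-1-g)\lambda_0y.\tag{1.1}$$
The prior $\pi$ may depend on $n$ and is carried by intensities with bounded logarithm. The posterior is $d\Pi\propto e^{\ell_n}d\pi$.

Fix a Lipschitz function $f$ and write $\Lambda(f)=\int f\lambda$ and $\Lambda_0(f)=\int f\lambda_0$. Thus $M_\lambda=\Lambda(1)$, and we set $M_0=\Lambda_0(1)$. The Nelson–Aalen estimator and its Stratonovich version are
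$$\hat\Lambda(f)=\sum_i\frac{f(T_i)}{Y_{T_i}},\qquad \hat\Lambda^\circ(f)=\sum_i\frac{f(T_i)}2\Big(\frac1{Y_{T_i}}+\frac1{Y_{T_i+}}\Big).\tag{1.2}$$
We also put $V_n(f)=\int f^2\lambda_0/y$.

#### Poisson, censoring and finite state Markov models

With $n$ independent individuals, an event changes $Y$ by at most one. When $Y$ is of order $n$, the two estimators in (1.2) differ by $O_P(1/n)$.

#### Birth and death processes

A population $Q_t$ starts from $Q_0=m$ and is followed for about $n/m$ generations. Each individual gives birth at rate $(n/m)\lambda_0(t)$ and dies at rate $(n/m)\lambda_0(t)+\rho$. Immigrants arrive at rate $\rho m$. Both $m$ and $\rho\ge0$ may depend on $n$. The process is critical when $\rho=0$, and otherwise returns towards $m$ on the time scale $1/\rho$.

Here $N$ counts births and $Y_t=(n/m)Q_{t-}$. Death and immigration rates are treated as unrelated nuisance parameters, so they factor out of the likelihood.

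#### Conditions on the exposure

We work on events $\Gamma_n$ on which, for constants $m_1,m_2>0$,
$$m_1\le y_t\le m_2\qquad(0\le t\le1).\tag{1.3}$$
We do not require $\mathbb P(\Gamma_n)\to1$. All limits and orders in probability are understood after multiplication by $\mathbf 1_{\Gamma_n}$.

Let $K=K_n\le n$ be at least a positive power of $n$; it will be the effective dimension of the prior. Let $\gamma\in(0,1/2)$, and let $\sigma_n>0$ be deterministic. We assume that there is a martingale $Z$ with $Z_0=0$, $|\Delta Z|\le Cn^{-1/2}$ and $d\langle Z\rangle_t\le C\,dt$ such that, on $\Gamma_n$,
$$X_{t+}=X_0+\sigma_n\Big(\int_0^ta_s\,ds+Z_t\Big),\qquad \|a\|_\infty\le K^{1/2-\gamma}.\tag{1.4}$$
The feedback is measured by $c_t=d\langle Z,W\rangle_t/dt$. We assume that, on $\Gamma_n$,
$$|c_t|\le C,\qquad |y_t-y_s|+|c_t-c_s|\le K^{-\gamma}\quad\text{whenever }|t-s|\le K^{\gamma-1}.\tag{1.5}$$
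These conditions say that the exposure evolves slowly compared with the resolution $1/K$. It need not be Markov or have a deterministic limit.

We write $\mathrm{Lip}$ for the Lipschitz constant, $\mathrm{TV}$ for the total variation of a function, and $\lesssim$ for inequality up to a constant independent of $n$. Two sequences of random laws *merge* if their bounded Lipschitz distance tends to zero in probability.

## 2 Posterior limits for Aalen counting processes with feedback

For a function $h$ and a set $B$ of intensities, let $e^hB=\{e^h\lambda:\lambda\in B\}$.

**Theorem 2.1.** *Assume (1.3)–(1.5), and suppose that the prior satisfies the following conditions.*

*(i) There are deterministic sets*
$$\mathcal A_n\subseteq\{\lambda:\ n\|g\|_2^2\le K,\ \|g\|_\infty\le K^{-\gamma}\}$$
*such that $\Pi(\mathcal A_n^c)\to0$ in probability.*

*(ii) There are linear maps $P_n$, defined on Lipschitz functions, with*
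$$K\|\psi-P_n\psi\|_\infty+\mathrm{TV}(P_n\psi)\le n^{o(1)}\,\mathrm{Lip}(\psi),$$
*such that, for all fixed $C,\eta>0$,*
$$\pi\big(e^{P_n\psi/\sqrt n}B\big)=(1+o(1))\,\pi(B)$$
*uniformly over measurable $B\subseteq\mathcal A_n$ and over $\psi$ with $\|\psi\|_\infty\le C$ and $\mathrm{Lip}(\psi)\le K^{1/2-\eta}$.*

*Then the following hold.*

*(a) If $\sigma_n\le n^{o(1)}$, the posterior law of $\sqrt n\,(\Lambda(f)-\hat\Lambda^\circ(f))$ merges with $\mathcal N(0,V_n(f))$.*

*(b) If $\sigma_n\to\infty$, then $\Pi\big(\sqrt n\,|\Lambda(f)-\hat\Lambda^\circ(f)|>\eta\sigma_n\big)\to0$ in probability for every $\eta>0$.*

Condition (i) is contraction at rate $\sqrt{K/n}$. Condition (ii) is a uniform version, for smooth directions, of the change of variables condition of Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). Neither asks for any symmetry of the prior under time reversal. The same conditions give the classical conclusion when the exposure fluctuates little.

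**Proposition 2.1.** *Assume (1.3), (i) and (ii). Let $\mu_n$ be deterministic, uniformly Lipschitz, and bounded away from zero and infinity. If $K\|y-\mu_n\|_2^2\to0$ in probability, then the posterior law of $\sqrt n\,(\Lambda(f)-\hat\Lambda(f))$ merges with $\mathcal N(0,V_n(f))$.*

The moment condition (2.1) of Donnet et al. (2017) gives $\|y-\mathbb Ey\|_2=O_P(n^{-1/2})$. With a Lipschitz mean exposure and $K=o(n)$, their setting therefore falls under Proposition 2.1.

**Remark 2.1.** The displacement $\hat\Lambda^\circ(f)-\hat\Lambda(f)$ is observable and does not depend on the prior. Translating the posterior by its negative restores the Nelson–Aalen centring in (a). Changing the prior within the class (i)–(ii), for instance by undersmoothing, does not.

**Remark 2.2.** A gamma process prior on the cumulative intensity, with finite shape measure $A$ and rate $\beta$, gives the posterior mean $\int f\,(dA+dN)/(\beta+Y)$ (Lo and Weng, 1989). This equals $\hat\Lambda(f)+O_P(1/n)$. Under feedback, this discrete prior and the priors of Theorem 2.1 thus disagree to first order.

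## 3 Illustrations with different priors and exposures

### 3.1 Log-spline and log-linear priors

For the first family, let $B_1,\dots,B_J$ be the B-splines of order $q\ge1$ with equally spaced knots, and put $\log\lambda=\sum_j\theta_jB_j$. Assume that $\log\lambda_0$ is Hölder of order $\alpha\in(1/2,q]$ and that
$$n^{1/(2\alpha+1)}\lesssim J\le n^{1/2-\eta}\quad\text{for some }\eta>0.$$
We use the following facts from Ghosal et al. (2000, Section 4):
$$\Big\|\sum_j\theta_jB_j\Big\|_\infty\asymp|\theta|_\infty,\qquad \sqrt J\,\Big\|\sum_j\theta_jB_j\Big\|_2\asymp|\theta|_2,$$
and some $\theta^0$ satisfies $\|\sum_j\theta_j^0B_j-\log\lambda_0\|_\infty\lesssim J^{-\alpha}$.

Let $\theta$ have a density $p_n$. On an $\ell_\infty$-ball of fixed radius around $\theta^0$, assume that $p_n\ge e^{-CJ}$ and that $p_n(\theta')/p_n(\theta)\to1$ uniformly when $|\theta'-\theta|_\infty=O(n^{-1/2})$.

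This allows i.i.d. coefficients with a positive $C^1$ density. It also allows the product prior of Donnet et al. (2017, Section 3.2), in which the mass has a positive continuous density $p_M$, with the coefficients of the normalized intensity uniform on a large cube $[-H,H]^J$. Indeed, since $\sum_jB_j=1$, that prior induces
$$p_n(\theta)=M_\lambda\,p_M(M_\lambda)\,(2H)^{-J}\big(2H-\max_j\theta_j+\min_j\theta_j\big)_+ .$$

For the second family, let $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos(\pi(j-1)t)$ for $j\ge2$. For $\alpha>1/2$, put
$$\log\lambda=\sum_{j\ge1}\theta_j\phi_j,\qquad \theta_j=j^{-1/2-\alpha}\zeta_j,\qquad \zeta_j\overset{\text{iid}}\sim\mathcal N(0,1).$$
Assume that the coefficients of $\log\lambda_0$ satisfy $\sum_jj^{2\alpha}(\theta^0_j)^2<\infty$, and set $J=\lceil n^{1/(2\alpha+1)}\rceil$.

**Corollary 3.1.** *Under (1.3), both families satisfy (i) and (ii) with $K=J\log^2n$ and every small enough $\gamma$. Hence Theorem 2.1 applies to them under (1.4) and (1.5).*

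### 3.2 Nearly critical birth and death processes

Consider the population of Section 1.1 with $m\lesssim\sqrt n$ and $\rho\le\sqrt n$, and take either prior of Section 3.1. Put $\sigma_n=\sqrt n/m$, and let $\Gamma_n$ be the event (1.3) for fixed $0<m_1<1<m_2$. Let $I_n$ be the equal-tailed credible interval for $M_\lambda$ of level $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.

**Corollary 3.2.** *Fix $\eta>0$.*

*(a) If $\sigma_n^2+\rho\le J^{1-\eta}$, the conclusions of Theorem 2.1 hold, and*
$$\hat\Lambda^\circ(f)-\hat\Lambda(f)=-\frac1{2m}\Big(\int\frac{f\lambda_0}y+o_P(1)\Big).\tag{3.1}$$

*(b) Suppose also that $\rho\ge n^\eta\sigma_n^2$. Then $\mathbb P(\Gamma_n)\to1$, $\|y-1\|_\infty\to0$ in probability, and $\sqrt n(\hat\Lambda(1)-M_0)\to\mathcal N(0,M_0)$ in law. If $\sigma_n\to\sigma\in(0,\infty)$, then*
$$\mathbb P(M_0\in I_n)\to\Phi\Big(z+\frac{\sigma\sqrt{M_0}}2\Big)-\Phi\Big(-z+\frac{\sigma\sqrt{M_0}}2\Big).$$
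*If $\sigma_n\to\infty$, the posterior law of $m(M_\lambda-M_0)$ merges with the point mass at $-M_0/2$, and $\mathbb P(M_0\in I_n)\to0$.*

*(c) If instead $\sigma_n\to\sigma\in(0,\infty)$ and $\rho\ge J^{1+\eta}$, then (3.1) still holds, but the posterior is centred as in Proposition 2.1 and $\mathbb P(M_0\in I_n)\to2\Phi(z)-1$.*

Part (a) includes the critical process. The posterior behaves as though each newborn had been half present at its own birth.

In (b), the limiting exposure and the limit law of the Nelson–Aalen estimator are those of a Poisson process. Yet with $\sigma_n^2\asymp J^{1-2\varepsilon}$ and $\rho=J^{1-\varepsilon}$, the posterior error on the mass has exact order $J^{-\varepsilon}\sqrt{J/n}$. This is nearly the rate for the whole intensity, and it occurs even when $\lambda_0$ is constant.

Parts (b) and (c) locate the passage from the Stratonovich to the Itô centring at $\rho=J^{1+o(1)}$. We do not treat this critical window.

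## 4 Proofs

Write $A_n=\tilde O(a_n)$ if $\mathbb P(\Gamma_n\cap\{|A_n|>n^\eta a_n\})\to0$ for every $\eta>0$. Let $\operatorname{osc}(L,h)=\sup_{|t-s|\le h}|L_t-L_s|$.

For a local martingale $L$ starting from zero with jumps bounded by $\epsilon$, Bernstein's inequality (van de Geer, 1995) reads
$$\mathbb P\Big(\sup_{t\le1}|L_t|\ge u,\ \langle L\rangle_1\le v\Big)\le2e^{-u^2/(2v+2\epsilon u)}.$$
Suppose that $L$ has jumps $O(n^{-1/2})$ and that $d\langle L\rangle_t\lesssim dt$ on $\Gamma_n$. A union bound over intervals of deterministic length $h\in[1/n,1]$ then gives
$$\operatorname{osc}(L,h)=\tilde O(\sqrt h).\tag{4.1}$$

The assumptions of Theorem 2.1 persist when $\gamma$ is decreased. We may therefore suppose that $\lambda_0$ and $f$ oscillate by $O(K^{-\gamma})$ on intervals of length $K^{\gamma-1}$. Set
$$\kappa=\gamma/10,\qquad b=K^{\kappa-1}.$$
Extend all processes by constants outside $[0,1]$, and write $L^b_t=(2b)^{-1}\int_{t-b}^{t+b}L_s\,ds$. Let
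$$k(u)=\tfrac12\operatorname{sgn}(u)(1-|u|/b)_+\quad(u\ne0),\qquad k(0)=\tfrac12.$$
This kernel is odd away from zero, and $\int_{\mathbb R}|k|=b/2$. By (1.4),
$$X^b_t-X_t=\sigma_n\Big(D_t+\int_0^1 k(s-t)a_s\,ds\Big),\qquad D_t=Z^b_t-Z_{t-}=\int_0^1 k(s-t)\,dZ_s.\tag{4.2}$$
From (4.1), (1.4) and (1.5) we obtain
$$\|D\|_\infty=\tilde O(\sqrt b),\qquad \mathrm{Lip}(X^b)=\tilde O\big(\sigma_nK^{(1-\kappa)/2}\big),\qquad \|X^b-X\|_\infty\lesssim K^{-\gamma}.\tag{4.3}$$

Since $W$ has finite variation, the quantity
$$S_\psi(\lambda)=\sqrt n\int\psi(\lambda-\lambda_0)y-\int\psi\,dW$$
is defined pathwise, even for anticipating $\psi$. Note that $S_{fX}=\sqrt n(\Lambda(f)-\hat\Lambda(f))$.

We use four propositions, proved in Section 5. The first treats smooth directions.

**Proposition 4.1.** *Assume (1.3), (i) and (ii). Let $\psi$ be a random function with $\|\psi\|_\infty\le C$ on $\Gamma_n$ and $\mathrm{Lip}(\psi)=\tilde O(K^{1/2-\eta})$ for some $\eta>0$. Then the posterior law of $S_\psi$ merges with $\mathcal N(0,\int\psi^2\lambda_0y)$.*

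The second is a quantitative form of the symmetric regularization of Russo and Vallois (1993).

**Proposition 4.2.** *Under (1.3) and (1.4),*
$$\int fX^b\,dW=\sqrt n\big(\hat\Lambda^\circ(f)-\Lambda_0(f)\big)+\tilde O(\sigma_nK^{-\kappa}).$$

The third is the main step. It concerns
$$R(\lambda)=\sqrt n\int(\lambda-\lambda_0)fyD.$$
On $\mathcal A_n$, the Cauchy–Schwarz inequality gives only $R=\tilde O(K^{\kappa/2})$, so a cancellation is needed.

**Proposition 4.3.** *Under (1.3)–(1.5) and (i), there is a constant $C$ such that $\Pi(|R|>CK^{-\kappa})\to0$ in probability.*

The last one serves to verify (i).

**Proposition 4.4.** *Assume (1.3) and $n^\eta\le J\le n^{1/2-\eta}$ for some $\eta>0$. Put $K=J\log^2n$ and $v=\sqrt{K/n}$. Let $e_j$ be deterministic functions with $\sup_t\sum_je_j(t)^2\lesssim J$. Let $\mathcal S_n$ be deterministic sets on which $g=\sum_j\beta_je_j$ with $|\beta|_2\lesssim\|g\|_2+v$. Suppose that*
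$$\pi(\mathcal S_n^c)\le e^{-K/5},\qquad \pi\big(n\|g\|_2^2\le CJ,\ \|g\|_\infty\le1\big)\ge e^{-CJ\log n}.$$
*Then (i) holds with $\mathcal A_n=\mathcal S_n\cap\{\|g\|_2\le v\}$ and every small enough $\gamma$.*

**Proof of Theorem 2.1.** Since $Xy=1$,
$$\sqrt n\big(\Lambda(f)-\Lambda_0(f)\big)=S_{fX^b}+\int fX^b\,dW-\sqrt n\int(\lambda-\lambda_0)fy\,(X^b-X).$$
On $\mathcal A_n$ we have $\sqrt n\|\lambda-\lambda_0\|_2\lesssim\sqrt K$. By (4.2), the last term is therefore $\sigma_nR+O(\sigma_nK^{\kappa-\gamma})$. Propositions 4.2 and 4.3 show that, outside a set of vanishing posterior probability,
$$\sqrt n\big(\Lambda(f)-\hat\Lambda^\circ(f)\big)=S_{fX^b}+\tilde O(\sigma_nK^{-\kappa}).$$

Put $s_n=1\vee\sigma_nK^{-\kappa/4}$ and $\psi=fX^b/s_n$. By (4.3), $\psi$ is bounded, $\mathrm{Lip}(\psi)=\tilde O(K^{1/2-\kappa/4})$, and $\int\psi^2\lambda_0y=V_n(f)/s_n^2+o(1)$. The remainder above, divided by $s_n$, is $\tilde O(K^{-3\kappa/4})$.

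By Proposition 4.1, the posterior law of $\sqrt n(\Lambda(f)-\hat\Lambda^\circ(f))/s_n$ merges with $\mathcal N(0,V_n(f)/s_n^2)$. In case (a), $s_n=1$ for large $n$. In case (b), $s_n=o(\sigma_n)$. ∎

**Proof of Proposition 2.1.** Apply Proposition 4.1 with $\psi=f/\mu_n$, and consider $S_{fX}-S_\psi=S_{f(X-1/\mu_n)}$. Its first term is $O(\sqrt K\|y-\mu_n\|_2)$ on $\mathcal A_n$. Its second term is a stochastic integral with a predictable integrand and a bracket tending to zero. Both vanish in probability. ∎

**Proof of Corollary 3.1.** *Log-splines.* Take $e_j=\sqrt JB_j$ for $j\ge1$ and $e_0=(\sum_j\theta_j^0B_j-\log\lambda_0)/v$. The last function is bounded because $J^{-\alpha}\lesssim\sqrt{J/n}$. The coefficients of $g$ are $\beta_0=v$ and $\beta_j=(\theta_j-\theta_j^0)/\sqrt J$, so we may take for $\mathcal S_n$ the whole family. The cube $|\theta-\theta^0|_\infty\le n^{-1/2}$ supplies the prior mass required by Proposition 4.4. This proves (i), and $|\theta-\theta^0|_\infty\to0$ uniformly on $\mathcal A_n$.

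Let $P_n\psi=\sum_j\psi(t_j)B_j$, where $t_j$ is the midpoint of the support of $B_j$ in $[0,1]$. Then $\|\psi-P_n\psi\|_\infty\lesssim\mathrm{Lip}(\psi)/J$. Each sum $\sum_{i\ge j}B_i$ is non-decreasing with values in $[0,1]$, so summation by parts gives $\mathrm{TV}(P_n\psi)\le\mathrm{Lip}(\psi)$. Multiplication by $e^{P_n\psi/\sqrt n}$ translates $\theta$ by $O(n^{-1/2})$ in $\ell_\infty$, and (ii) follows.

*Gaussian series.* Fix $p\in(1/2,\alpha)$, and put $w_j=(1\vee j/J)^p$ and $e_j=\phi_j/w_j$. Then $\sum_je_j^2\lesssim J$. Define
$$T=\sum_{j>J}(J/j)^{1+2\alpha-2p}\zeta_j^2,\qquad \mathcal S_n=\Big\{\sum_{j\le J}\zeta_j^2+T\le K\Big\}.$$
The coefficients $\beta_j=w_j(\theta_j-\theta_j^0)$ satisfy
$$|\beta|_2^2\le\sum_{j\le J}(\theta_j-\theta_j^0)^2+\frac{2T+CJ}n,$$
which gives the required bound on $\mathcal S_n$.

The quadratic form defining $\mathcal S_n$ has weights at most one, with sum $O(J)$. Chernoff's bound gives $\pi(\mathcal S_n^c)\le e^{CJ-K/4}$.

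Next, let $\zeta_j^0=j^{1/2+\alpha}\theta_j^0$, so that $\sum_{j\le J}(\zeta_j^0)^2\lesssim J$. The event
$$\Big\{T\le2\mathbb ET,\ \max_{j\le J}|\zeta_j-\zeta_j^0|\le n^{-1/2}\Big\}$$
has prior probability at least $e^{-CJ\log n}$. On it, $n\|g\|_2^2\lesssim J$ and $\|g\|_\infty\lesssim J/\sqrt n\to0$. Proposition 4.4 gives (i).

Let $P_n$ be the projection on $\phi_1,\dots,\phi_J$. The classical bound for Fourier partial sums, applied to the even extension of $\psi$, gives $\|\psi-P_n\psi\|_\infty\lesssim\mathrm{Lip}(\psi)\log J/J$. Also, $\mathrm{TV}(P_n\psi)\le\|\psi'\|_2$.

For $\psi$ as in (ii), where we may take $\eta<1/2$, the shift translates $(\zeta_j)_{j\le J}$ by a vector $d$ with
$$|d|_2^2=\frac1n\sum_{j\le J}j^{1+2\alpha}\langle\psi,\phi_j\rangle^2\lesssim\frac{J^{2\alpha-1}}n\big(1+\mathrm{Lip}(\psi)^2\big)\lesssim\frac{K^{1-2\eta}}{J^2}.$$
On $\mathcal S_n$ the Gaussian log-density changes by at most $\sqrt K|d|_2+|d|_2^2/2$, which tends to zero. This proves (ii). ∎

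**Proof of Corollary 3.2.** In all three cases, $m\to\infty$ and $\rho m\lesssim n$. Let $L^+$ and $L^-$ be the compensated counts of upward and downward jumps of $Q$. Their rates are $\lambda_0Y+\rho m$ and $\lambda_0Y+\rho my$. Put
$$\chi_t=\mathbf 1\{m_1\le y_t\le m_2\},\qquad d_t^\pm=\chi_t\Big(\frac m{Q_{t-}\pm1}-\frac m{Q_{t-}}\Big),$$
with $d^\pm_t=0$ when $\chi_t=0$. Then $|d^\pm|\lesssim1/m$ and $|d^++d^-|\lesssim1/m^2$.

The martingale $Z=\sigma_n^{-1}\int(d^+dL^++d^-dL^-)$ satisfies the required bounds. On $\Gamma_n$, the decomposition in (1.4) holds with
$$\sigma_na=(d^++d^-)(\lambda_0Y+\rho m)+\rho m\,d^-(y-1),\qquad c=-\frac{\lambda_0}{y+1/m}.$$
In particular, $|a|\lesssim\sigma_n+\rho|y-1|/\sigma_n$.

Let $L=n^{-1/2}\int\chi\,d(L^+-L^-)$, which satisfies (4.1) on the whole sample space. Up to and including the first exit of $Q/m$ from $[m_1,m_2]$,
$$y_{t+}-1=\sigma_n\int_0^te^{-\rho(t-s)}\,dL_s.$$
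For $\rho\ge1$, integration by parts on intervals of length $1/\rho$ bounds the right side by $C\sigma_n\operatorname{osc}(L,1/\rho)$. Hence
$$\|y-1\|_\infty=\tilde O(\sigma_n/\sqrt\rho),\tag{4.4}$$
and the probability of an exit tends to zero in cases (b) and (c). For every $\rho$ it follows that $\|a\|_\infty=\tilde O(\sigma_n+\sqrt\rho)$.

In case (a), both $\sigma_n$ and $\|a\|_\infty$ are $\tilde O(K^{(1-\eta)/2})$. By (4.1), for $\gamma<\eta$,
$$\operatorname{osc}(X,K^{\gamma-1})=\tilde O(K^{(\gamma-\eta)/2}).$$
Thus (1.4) and (1.5) hold for small $\gamma$, after removing from $\Gamma_n$ an event of vanishing probability. Theorem 2.1 therefore applies.

At a birth, $X$ jumps by $d^+=-1/\{my(y+1/m)\}$. In all three cases this gives
$$\hat\Lambda^\circ(f)-\hat\Lambda(f)=\frac1{2n}\int fd^+\,dN=-\frac1{2m}\int\frac{f\lambda_0}{y+1/m}+O_P\Big(\frac1{m\sqrt n}\Big),$$
which proves (3.1).

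In cases (b) and (c), (4.4) gives $V_n(1)\to M_0$. The martingale central limit theorem yields $\sqrt n(\hat\Lambda(1)-M_0)\to\mathcal N(0,M_0)$.

In case (b) with $\sigma_n\to\sigma$, the endpoints of $I_n$ are $\hat\Lambda^\circ(1)\pm(z\sqrt{M_0}+o_P(1))/\sqrt n$. By (3.1), $\sqrt n(\hat\Lambda^\circ(1)-M_0)\to\mathcal N(-\sigma M_0/2,M_0)$, and the coverage formula follows. If $\sigma_n\to\infty$, use Theorem 2.1(b), (3.1) and $m(\hat\Lambda(1)-M_0)=O_P(1/\sigma_n)$.

In case (c), (4.4) gives $K\|y-1\|_2^2=\tilde O(J^{-\eta})$, so Proposition 2.1 applies. ∎

## 5 Auxiliary results

**Proof of Proposition 4.1.** Let $h=P_n\psi$ and $e=\psi-h$. By (ii), $K\|e\|_\infty+\mathrm{TV}(e)=\tilde O(K^{1/2-\eta})$. Integrating by parts on intervals of length at most $1/K$, we obtain, uniformly on $\mathcal A_n$,
$$|S_e|\lesssim\sqrt K\|e\|_\infty+\big(K\|e\|_\infty+\mathrm{TV}(e)\big)\operatorname{osc}(W,1/K)=\tilde O(K^{-\eta}).$$
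It thus suffices to treat $S_h$, with variance $V=\int h^2\lambda_0y$.

Fix $u\in\mathbb R$ and write $\mathcal T_u\lambda=e^{uh/\sqrt n}\lambda$. A Taylor expansion gives, uniformly on $\mathcal A_n$,
$$\ell_n(\mathcal T_u\lambda)-\ell_n(\lambda)=-uS_h(\lambda)-u^2V/2+o_P(1).$$
Condition (ii) is uniform in $\psi$, so it can be applied for each realization of the data. Hence, uniformly over $B\subseteq\mathcal A_n$,
$$\Pi(\mathcal T_uB)=(1+o_P(1))\int_Be^{-uS_h-u^2V/2}\,d\Pi.\tag{5.1}$$

Take $B=\mathcal A_n\setminus\mathcal T_u\mathcal A_n$, for which $\mathcal T_{-u}B\subseteq\mathcal A_n^c$. By the Cauchy–Schwarz inequality and (5.1), applied with $u$ and $-u$,
$$\Pi(B)^2\le O_P(1)\,\Pi(\mathcal T_uB)\,\Pi(\mathcal T_{-u}B)=o_P(1).$$
Therefore $\Pi(\mathcal T_u\mathcal A_n)=1-o_P(1)$. Now (5.1) with $B=\mathcal A_n$ gives
$$\int_{\mathcal A_n}e^{-uS_h}\,d\Pi=e^{u^2V/2}+o_P(1).$$
The variances $V$ are bounded. Pass to subsequences along which the convergence is almost sure for all rational $u$, and conclude by the continuity theorem for Laplace transforms. ∎

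**Proof of Proposition 4.2.** Let $U_t=\int_0^tf\,dW$. We have
$$\int X\,dU=\sqrt n\big(\hat\Lambda(f)-\Lambda_0(f)\big),\qquad \frac{\sigma_n}2[Z,U]_1=\sqrt n\big(\hat\Lambda^\circ(f)-\hat\Lambda(f)\big).$$
By Fubini's theorem, the drift term in (4.2) contributes to $\int(X^b-X)\,dU$ at most
$$\sigma_n\|a\|_\infty\operatorname{osc}(U,b)=\tilde O(\sigma_nK^{\kappa/2-\gamma}).$$
It remains to compare $\int D\,dU$ with $\frac12[Z,U]_1$.

For $h>0$, the delayed process $U_{\cdot-h}$ is predictable and of finite variation. The products $ZU$ and $ZU_{\cdot-h}$ agree at times $0$ and $1+h$. Integrating both by parts and subtracting gives
$$\int(Z_{(t+h)-}-Z_{t-})\,dU_t=\int(U_{t-}-U_{t-h})\,dZ_t+[Z,U]_1.$$
Integrate over $h\in(0,b)$, divide by $2b$, and add the backward half of the moving average. This yields
$$\int D\,dU=\frac12[Z,U]_1+\int A\,dU+\int B\,dZ,$$
where
$$A_t=\frac1{2b}\int_0^b(Z_{t-h}-Z_{t-})\,dh,\qquad B_t=\frac1{2b}\int_0^b(U_{t-}-U_{t-h})\,dh.$$
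Both integrands are predictable and uniformly $\tilde O(\sqrt b)$ by (4.1). By Lenglart's inequality, both integrals are $\tilde O(\sqrt b)$. Finally, $\sqrt b\le K^{-\kappa}$. ∎

The idea behind Proposition 4.3 is that an exponential tilt of the posterior by $R$ perturbs the noise $W$ through the odd kernel $k$. To first order this perturbation is a rotation, so it should leave the marginal likelihood almost unchanged. The following lemma, proved in Section 6, lets us make this precise. Its bound does not depend on the dimension.

**Lemma 5.1.** *Let $F(z)=\log\sum_{i\le d}p_ie^{z_i}$ with $p_i>0$, and let $0<\epsilon\le1$. Let $\xi$ be an $\mathbb R^d$-valued local martingale with $\xi_0=0$, $|\Delta\xi^i|\le\epsilon$ and $d\langle\xi^i,\xi^j\rangle_t=C^{ij}_t\,dt$. Let $u_i$ and $q_i\ge0$ be bounded deterministic functions with $\int q_i^2\le A$. Suppose that on an event $E$, for almost all $t$ and all $i,j$,*
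$$C_t^{ii}\le q_i(t)^2,\qquad |C_t^{ij}-u_i(t)u_j(t)|\le\epsilon\,q_i(t)q_j(t).\tag{5.2}$$
*If $G$ is centred Gaussian with covariances $\int u_iu_j$, then*
$$\mathbb E\Big[\mathbf 1_E\exp\big\{\pm\epsilon\big(F(\xi_1)-\mathbb EF(G)\big)\big\}\Big]\le e^{11\epsilon^2A}.$$

We also need the bound
$$|\mathbb EF(G)-\mathbb EF(G')|\le\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|\tag{5.3}$$
for centred Gaussian vectors with covariance matrices $\Sigma$ and $\Sigma'$. As in Chatterjee (2005), it follows by differentiating along the segment from $\Sigma$ to $\Sigma'$, since $\sum_{i,j}|\partial_{ij}F|\le2$.

**Proof of Proposition 4.3.** We may suppose that $\pi(\mathcal A_n)>0$.

*Step 1: reduction to deterministic coefficients.* Divide $[0,1]$ into $\lceil K^{1-\gamma}\rceil$ equal cells. Fix $K^{-\gamma}$-nets, with $O(K^\gamma)$ points, of $[m_1,m_2]$ and of $[-C,C]$. A *profile* is a pair $(\bar y,\bar c)$ of functions that are constant on cells, take values in these nets, and change by at most $3K^{-\gamma}$ between adjacent cells. There are at most $\exp(CK^{1-\gamma}\log n)$ profiles. By (1.5), on $\Gamma_n$ each of $y$ and $c$ is uniformly within $2K^{-\gamma}$ of the corresponding component of some profile.

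Fix a profile, and let $E\subseteq\Gamma_n$ be the event that it approximates $(y,c)$ in this sense. Put $w=\lambda_0f\bar y$. For $\lambda\in\mathcal A_n$, define
$$\varphi=\sqrt n\,g,\qquad r(s)=\frac1b\int_0^1 k(s-t)\varphi(t)w(t)\,dt,\qquad \bar R=\int\varphi wD=b\int r\,dZ.$$
By (i) and Young's inequality,
$$\|\varphi\|_2+\|r\|_2\lesssim\sqrt K,\qquad \|\varphi\|_\infty+\|r\|_\infty\lesssim\sqrt n\,K^{-\gamma}.\tag{5.4}$$
On $E$, uniformly over $\mathcal A_n$ and over profiles,
$$|R-\bar R|\lesssim K^{1/2-\gamma}\|D\|_\infty=\tilde O(K^{\kappa/2-\gamma}).\tag{5.5}$$

Let $\nu$ be the deterministic probability measure proportional to
$$\mathbf 1_{\mathcal A_n}\exp\Big\{-n\int(e^g-1-g)\lambda_0\bar y\Big\}\,d\pi.$$
For $\delta\in\{0,\pm K^{-2\kappa}\}$, set
$$\xi^\lambda_t=\int_0^t\varphi\,dW+\delta\int_0^tr\,dZ,\qquad F_\delta=\log\int e^{\xi_1^\lambda}\,d\nu(\lambda).$$
On $E$, replacing $y$ by $\bar y$ in the last term of (1.1) costs $O(K^{1-\gamma})$. Restricting the denominator of the posterior to $\mathcal A_n$ therefore gives
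$$\int_{\mathcal A_n}e^{\delta\bar R/b}\,d\Pi\le\exp\big(F_\delta-F_0+CK^{1-\gamma}\big)\quad\text{on }E.\tag{5.6}$$

*Step 2: comparison of $F_\delta$ and $F_0$.* Put $\epsilon=K^{-4\kappa}$. We claim that
$$\mathbb E\big[\mathbf 1_E\,e^{\epsilon(F_\delta-F_0)/2}\big]\le e^{C\epsilon^2K},\tag{5.7}$$
with $C$ independent of the profile.

First replace $\nu$ by any finitely supported probability measure on $\mathcal A_n$. Let primes refer to a second intensity $\lambda'$. The bracket of $\xi^\lambda$ and $\xi^{\lambda'}$ has density
$$\lambda_0y\,\varphi\varphi'+\delta c\,(\varphi r'+\varphi'r)+\delta^2rr'\,\frac{d\langle Z\rangle}{dt}.$$
Define
$$u_\delta=\sqrt{\lambda_0\bar y}\;\varphi+\frac{\delta\,\bar c\,r}{\sqrt{\lambda_0\bar y}},\qquad q=C_1(|\varphi|+|r|).$$
Since $K^{-\gamma}+\delta^2\le2\epsilon$, condition (5.2) holds on $E$ for a large constant $C_1$. By (5.4), $\int q^2\lesssim K$, and the jumps of $\xi^\lambda$ are $O(K^{-\gamma})=o(\epsilon)$. Lemma 5.1 therefore applies for each $\delta$.

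The covariances of the corresponding Gaussian vectors satisfy
$$\int u_\delta u_\delta'-\int u_0u_0'=\delta\int\bar c\,(\varphi r'+\varphi'r)+O(\delta^2K).$$
Because $k$ is odd almost everywhere,
$$\int\bar c\,(\varphi r'+\varphi'r)=\frac1b\iint k(s-t)\,\varphi(s)\varphi'(t)\,\big[\bar c(s)w(t)-\bar c(t)w(s)\big]\,ds\,dt.$$
Points with $|s-t|\le b$ lie in the same or adjacent cells, so the expression in square brackets is $O(K^{-\gamma})$. By Young's inequality, the last display is $O(K^{1-\gamma})$.

All covariances thus differ by $O(\epsilon K)$. By (5.3), so do the two Gaussian expectations in Lemma 5.1. Apply the lemma to $F_\delta$ with the plus sign and to $F_0$ with the minus sign. The Cauchy–Schwarz inequality then gives (5.7).

For the original $\nu$, apply this bound to the empirical measures of an independent i.i.d. sample from $\nu$. For each realization of the data, $\xi^\lambda_1=\int\varphi\,dW+\delta\bar R/b$ is bounded on $\mathcal A_n$. The strong law of large numbers and Fatou's lemma therefore give (5.7) in general.

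*Step 3: union bound.* By (5.7) and Markov's inequality, for a large constant $C_2$,
$$\mathbb P\big(E\cap\{F_\delta-F_0>C_2K^{1-4\kappa}\}\big)\le\exp(-K^{1-8\kappa}).$$
The logarithm of the number of profiles is $O(K^{1-10\kappa}\log n)$. Hence these probabilities, summed over profiles and both signs of $\delta$, tend to zero.

Outside the exceptional events, (5.6) is at most $\exp(CK^{1-4\kappa})$ for both signs. Since $|\delta|/b=K^{1-3\kappa}$, Markov's inequality under $\Pi$ gives, for a large constant $C_3$,
$$\Pi\big(\mathcal A_n\cap\{|\bar R|>C_3K^{-\kappa}\}\big)\le2\exp(-K^{1-4\kappa}).$$
Together with (5.5) and (i), this proves the proposition. ∎

**Proof of Proposition 4.4.** Restrict the prior to the set in the prior mass condition, and apply Jensen's inequality to (1.1). The averaged martingale term is $O_P(\sqrt J)$, and the other term is $O(J)$. Hence, outside an event of vanishing probability,
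$$\int e^{\ell_n(\lambda)-\ell_n(\lambda_0)}\,d\pi\ge e^{-C'J\log n}\quad\text{on }\Gamma_n.\tag{5.8}$$
Each likelihood ratio is the terminal value of a positive local martingale, so its mean is at most one. Markov's inequality and (5.8) give $\Pi(\mathcal S_n^c)\to0$.

Now let $\lambda\in\mathcal S_n$ with $\|g\|_2>v$. Then $|\beta|_2\lesssim\|g\|_2$ and $\|g\|_\infty\lesssim\sqrt J\|g\|_2$. The Itô isometry, applied with $\mathbf 1\{y\le m_2\}\,dW$, gives $\sum_j(\int e_j\,dW)^2=O_P(J)$. Thus, uniformly over such $\lambda$,
$$\sqrt n\,\Big|\int g\,dW\Big|\le O_P(\sqrt{nJ})\,\|g\|_2.$$
On the other hand, $e^u-1-u\ge u^2/(2+|u|)$ and $\sqrt Jv\to0$, so
$$n\int(e^g-1-g)\lambda_0y\gtrsim\frac{n\|g\|_2^2}{1+\sqrt J\|g\|_2}\gtrsim nv\|g\|_2=\sqrt{nJ}\,(\log n)\,\|g\|_2.$$
Outside an event of vanishing probability, (1.1) is therefore at most $-K/C''$ on $\mathcal S_n\setminus\mathcal A_n$. By (5.8), this set has vanishing posterior probability.

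Finally, on $\mathcal A_n$ we have $\|g\|_\infty\lesssim\sqrt Jv\le n^{-\eta}\log n$, which is below $K^{-\gamma}$ for small $\gamma$. ∎

## 6 Appendix

**Proof of Lemma 5.1.** Let $\vartheta=\pm\epsilon$. For $\eta>0$, define
$$U(t,z)=\mathbb EF(z+G_t),\qquad G_t\sim\mathcal N\Big(0,\ \eta I+\int_t^1u(s)u(s)^\top ds\Big).$$
This is a smooth function of $z$ and of the covariance matrix, which is absolutely continuous in $t$. Itô's formula therefore applies, and
$$\partial_tU=-\frac12\sum_{i,j}u_iu_j\,\partial_{ij}U.$$

The gradient $\omega=\nabla U$ is a probability vector. Since $\partial_{ij}F=\mathbf 1_{i=j}\,\partial_iF-\partial_iF\,\partial_jF$, condition (5.2) and Jensen's inequality give
$$\Big|\sum_{i,j}(C^{ij}-u_iu_j)\,\partial_{ij}U\Big|\le2\epsilon\sum_i\omega_iq_i^2.\tag{6.1}$$

To control the jumps, fix $x$ with $|x|_\infty\le\epsilon$ and put $h(s)=U(t,z+sx)$ for $s\in[0,1]$. The derivatives of $F$ in direction $x$ are the cumulants of the values $x_i$ under the weights $\partial_iF$. Along the segment, these weights change by a factor at most $e^2$. With $\omega$ evaluated at $z$, we obtain
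$$|h'|\le\epsilon,\qquad (h')^2\le e^2\sum_i\omega_ix_i^2,\qquad |h'''|\le2\epsilon e^2\sum_i\omega_ix_i^2.$$
Taylor's formula and the inequality $e^a\le1+a+a^2$ for $|a|\le1$ now yield
$$e^{\vartheta(h(1)-h(0))}-1-\vartheta\,\omega\cdot x\le\frac\vartheta2\,x^\top\nabla^2U\,x+10\epsilon^2\sum_i\omega_ix_i^2.\tag{6.2}$$
The second-order term from the continuous part of $\xi$ obeys the corresponding bound, because $(\omega\cdot x)^2\le\sum_i\omega_ix_i^2$.

Set
$$\tilde\xi^i_t=\xi^i_t-11\vartheta\int_0^tq_i(s)^2\,ds,\qquad H_t=\exp\{\vartheta U(t,\tilde\xi_t)\}.$$
Apply Itô's formula and (6.2), and compensate each $[\xi^i,\xi^j]$ by $\langle\xi^i,\xi^j\rangle$. It follows that $H_t-H_0$ is bounded above by a local martingale starting from zero, plus the time integral of
$$H_-\Big\{\frac\vartheta2\sum_{i,j}(C^{ij}-u_iu_j)\,\partial_{ij}U+10\epsilon^2\sum_i\omega_iC^{ii}-11\epsilon^2\sum_i\omega_iq_i^2\Big\}.$$
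By (6.1), this expression is non-positive wherever (5.2) holds.

Let $\tau$ be the infimum of the times $t$ such that (5.2) fails on a subset of $[0,t]$ of positive measure, with $\tau=1$ if there is none. This is a stopping time, and $\tau=1$ on $E$. The stopped process $H_{\cdot\wedge\tau}$ is dominated by a non-negative local martingale starting from $H_0$. Consequently, $\mathbb E[\mathbf 1_EH_1]\le H_0$.

Letting $\eta\downarrow0$ gives
$$\mathbb E\big[\mathbf 1_E\,e^{\vartheta F(\tilde\xi_1)}\big]\le e^{\vartheta\,\mathbb EF(G)}.$$
The function $F$ is $1$-Lipschitz for the maximum norm, so $|F(\xi_1)-F(\tilde\xi_1)|\le11\epsilon A$. The lemma follows. ∎
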